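# RANDOM SIGNS IN SEPARABLE CUBIC REGULARIZATION AND THE COMPLEXITY OF REDUCING THE MORSE INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a stationary point with $k$ negative Hessian eigenvalues, the separable cubic model of Birgin and Martínez has $2^k$ global minimizers, which differ only in their signs. We ask whether the choice of signs matters. Suppose that the objective is bounded below and that its Hessian is Lipschitz continuous in the Frobenius norm. We prove that, with random signs, the separable cubic term bounds the Taylor remainder in root mean square, with a constant independent of the dimension. This yields a method, using one well-conditioned factorization per iteration, that finds a point with gradient norm at most $\varepsilon$ and fewer than $k$ eigenvalues below $-\varepsilon_2$ in $O(\varepsilon^{-3/2}+k^{-1}\varepsilon_2^{-3})$ expected evaluations. When the dimension is unrestricted and $k\varepsilon_2^3$ is small, the second term is optimal, whereas every deterministic algorithm needs $\Omega(\varepsilon_2^{-3})$ evaluations, even with exact derivatives of all orders. We also determine which Schatten norms of the negative part of the Hessian can be made small at a dimension-free cost. The 3-norm is the only one for which this is possible with randomization and impossible without it.

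**Key words.** Unconstrained minimization, cubic regularization, mixed factorizations, negative curvature, randomized algorithms, lower bounds.

**AMS subject classifications.** 90C30, 90C60, 65K05, 68Q25, 68W20.

## 1. Introduction

Consider the problem

$$\text{Minimize } f(x)\text{ subject to }x\in\mathbb R^n,$$

where $f$ has gradient $g$, its Hessian is $L$-Lipschitz, and the initial point satisfies $f(x^0)-\inf f\le\Delta$. The cubic regularization method of Nesterov and Polyak [10] is deterministic and never increases $f$. It finds a point with $\|g(x)\|\le\varepsilon$ and no Hessian eigenvalue below $-\varepsilon_2$ in

$$O\big(1+L^{1/2}\Delta\,\varepsilon^{-3/2}+L^2\Delta\,\varepsilon_2^{-3}\big)\tag{1}$$

evaluations. Neither exponent can be improved [1, 3, 5, 6].

Birgin and Martínez [2], building on [9], write the Hessian as $H=MDM^T$, with $M$ nonsingular and $D$ diagonal, and call this a Mixed Factorization. In the variables $y=M^Ts$, with $\underline g=M^{-1}g(x)$, their step solves

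$$\text{Minimize }\ \underline g^Ty+\tfrac12y^TDy+\sigma\sum_{i=1}^n|y_i|^3.\tag{2}$$

The 3-norm makes (2) separable, and it has a further effect. If $\underline g=0$ and $\sigma>0$, the solutions have $y_i=\pm D_{ii}/(3\sigma)$ for *every* $i$ with $D_{ii}<0$. The step therefore uses all the directions of negative curvature at once, with arbitrary signs. The analysis in [2] takes credit for only one of these directions.

We ask whether the signs can be chosen so that the decreases along all the directions add up. The smallest eigenvalue cannot detect such a gain, so we consider two finer goals. The first bounds an approximate Morse index:

$$\|g(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2f(x)\text{ has fewer than }k\text{ eigenvalues below }-\varepsilon_2.\tag{3}$$

For the second, let $\nu_\alpha(x)$ be the $\alpha$-norm of the vector of negative eigenvalues of $\nabla^2f(x)$, and require

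$$\|g(x)\|\le\varepsilon\quad\text{and}\quad\nu_\alpha(x)\le\eta.\tag{4}$$

The usual second-order conditions correspond to $k=1$ and to $\alpha=\infty$. For (3), the bound (1) does not improve as $k$ grows. For (4) with $\alpha=3$, it gives a term of order $n\eta^{-3}$.

Suppose that the Lipschitz condition holds in the Frobenius norm. We prove the following.

(a) With independent random signs, the Taylor remainder of a step is $O(L\sum_i|y_i|^3)$ in root mean square, in every orthonormal basis.

(b) A method based on well-conditioned Mixed Factorizations reaches (3) with the last term of (1) divided by $k$, in expectation.

(c) If $n$ is unrestricted and $L^2\Delta\varepsilon_2^{-3}$ exceeds a fixed multiple of $k$, the factor $k$ is optimal, and no deterministic algorithm gains more than a constant factor.

(d) If $n$ is unrestricted, $\varepsilon\ge\eta^2/L$, and $N=L^2\Delta\eta^{-3}$ exceeds an absolute constant, the evaluation complexity of (4) is as follows.

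| | $1\le\alpha<3$ | $\alpha=3$ | $3<\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|---|---|
| Randomized | infinite | $\Theta(N)$ | $\Theta(N)$ | $\Theta(N)$ |
| Deterministic | infinite | infinite | $\Theta(N^{\alpha/(\alpha-3)})$ | $\Theta(N)$ |

The proofs cover Hessians that are Lipschitz in any Schatten $q$-norm with $2\le q<\infty$. The gain is then $k^{2/q}$ and the critical exponent is $\alpha=3q/2$.

Lipschitz continuity of the Hessian in the Frobenius norm has been used to reduce the dimension dependence of sampling algorithms [7]. Methods that act on all the negative eigenvalues include [2, 9, 11], but we know of no earlier bound for (3) that improves with $k$. Randomization is known to help when the Hessian is seen only through gradients or Hessian-vector products; see [4, §7.2] and [8, Proposition 9.2]. There, the difficulty is to find an eigenvector, and it disappears when the whole Hessian is given. The separation proved here holds with complete derivative information.

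Section 2 describes the method, and Section 3 proves the remainder estimate. Upper and lower complexity bounds are given in Sections 4 and 5, respectively. Section 6 contains final remarks.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$. The Schatten norm $\|A\|_{S_q}$ is the $q$-norm of the singular values of $A$, so $q=2$ gives the Frobenius norm. We write $q'=q/(q-1)$, and $\circ$ is the componentwise product. The derivative of $\nabla^2f$ in the direction $h$ is $\nabla^3f[h]$. For a random variable $Z$, we put $\operatorname{rms}(Z)=(\mathbb EZ^2)^{1/2}$.

## 2. Random signs and minimization algorithm

The class of problems depends on an exponent $q\in[2,\infty]$ and on constants $L,\Delta>0$.

ASSUMPTION A1. *The function $f$ is twice continuously differentiable, $f(x^0)-\inf f\le\Delta$, and*

$$\|\nabla^2f(x)-\nabla^2f(z)\|_{S_q}\le L\|x-z\|\quad\text{for all }x,z\in\mathbb R^n.\tag{5}$$

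The standard hypothesis is $q=\infty$. For sparse problems it implies the case $q=2$ with no factor depending on $n$. Indeed, suppose that (5) holds with $q=\infty$ and that the Hessian has a fixed symmetric sparsity pattern with at most $d$ entries per row. Let $I_i$ be the pattern of row $i$. Then $\partial_if$, and hence row $i$, depends only on the variables in $I_i$. Between $x$ and $z$, this row changes by at most $L\|(x-z)_{I_i}\|$. Summing squares gives (5) with $q=2$ and constant $\sqrt d\,L$.

Until the end of Section 4, $q$ is finite. Define

$$p=\frac{3q}2,\qquad r=\frac{2p}{p-1}\in(2,3],\qquad\text{so that}\qquad\frac3r=\frac1{q'}+\frac12.\tag{6}$$

In the main case $q=2$, we have $p=r=3$.

**Algorithm 2.1.** The inputs are $x^0\in\mathbb R^n$, $q\in[2,\infty)$, and $\sigma_{\min}>0$. Set $\ell\leftarrow0$.

**Step 1.** Compute a Mixed Factorization $\nabla^2f(x^\ell)=M_\ell D_\ell M_\ell^T$. Put

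$$\underline g=M_\ell^{-1}g(x^\ell),\qquad b_i=\max\{0,-(D_\ell)_{ii}\},\qquad\beta=\|b\|_p,$$

and set $\sigma\leftarrow\sigma_{\min}$.

**Step 2.** If $\ell$ is even, let $y$ be a global solution to

$$\text{Minimize }\ \underline g^Ty+\tfrac12y^TD_\ell y+\sigma\|y\|^3,\tag{7}$$

and put $\rho=\|y\|$. If $\ell$ is odd, define

$$t_i=\frac\beta{3\sigma}\Big(\frac{b_i}\beta\Big)^{(p-1)/2},\qquad i=1,\dots,n,\tag{8}$$

with $t=0$ if $\beta=0$. Draw a new $\xi$ uniformly from $\{-1,1\}^n$, choose $y\in\{t\circ\xi,-t\circ\xi\}$ with $\underline g^Ty\le0$, and put $\rho=\|y\|_r$.

**Step 3.** If

$$f(x^\ell+M_\ell^{-T}y)\le f(x^\ell)-\tfrac12\sigma\rho^3,\tag{9}$$

define $x^{\ell+1}=x^\ell+M_\ell^{-T}y$, set $\ell\leftarrow\ell+1$, and go to Step 1. Otherwise, set $\sigma\leftarrow2\sigma$ and go to Step 2.

As in [2], rejected trial points require no new factorization. Since $D_\ell$ is diagonal, (7) reduces to a one-dimensional problem [10] whose terms cost $O(n)$ operations to evaluate.

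From (6) and (8), the trial steps of the odd iterations satisfy

$$\rho=\|t\|_r=\frac\beta{3\sigma}\qquad\text{and}\qquad y^TD_\ell y=-\beta\rho^2=-3\sigma\rho^3.\tag{10}$$

For $q=2$, formula (8) reads $t_i=b_i/(3\sigma)$. Thus $t\circ\xi$ is a uniformly random solution to (2) with the linear term removed. The gradient selects only one overall sign, whereas in (2) each nonzero $\underline g_i$ dictates the sign of $y_i$.

## 3. Bounding the remainder

Taylor's theorem bounds the second-order remainder by $L\|y\|^3/6$, and $\|y\|^3$ can be as large as $\sqrt n\,\|y\|_3^3$. For fixed signs, this loss really occurs. The function $(n^{-1/2}\sum_iy_i)^3/6$ satisfies (5) with $q=2$ and $L=1$, and its remainder at $y=(1,\dots,1)^T$ is $\sqrt n\,\|y\|_3^3/6$. The next theorem shows that random signs remove the factor $\sqrt n$.

THEOREM 3.1. *Let $2\le q<\infty$, let $\phi\in C^2(\mathbb R^n)$ satisfy (5), and define*

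$$R(y)=\phi(y)-\phi(0)-\nabla\phi(0)^Ty-\tfrac12y^T\nabla^2\phi(0)y.$$

*If $t\in\mathbb R^n_+$ and $\xi$ is uniform on $\{-1,1\}^n$, then*

$$\operatorname{rms}\big(R(t\circ\xi)\big)\le3qL\|t\|_r^3.\tag{11}$$

*Proof:* By (5),

$$\|\nabla^2R(y)\|\le\|\nabla^2R(y)\|_{S_q}\le L\|y\|\qquad\text{and}\qquad\|\nabla R(y)\|\le\tfrac12L\|y\|^2.\tag{12}$$

Fix $a\in\mathbb R_+^n$ and define

$$I=\{i:a_i>0\},\qquad u_i(\xi)=\partial_iR(a\circ\xi),\qquad Z_a=\sum_{i\in I}\xi_iu_i.$$

We first prove that

$$\operatorname{rms}(Z_a)\le4L\|a\|_{q'}\|a\|.\tag{13}$$

Every function $u$ on $\{-1,1\}^n$ can be written as $u=E_ju+\xi_j\delta_ju$, where $E_ju$ and $\delta_ju$ are the half-sum and half-difference of its values at $\xi_j=1$ and $\xi_j=-1$. Neither depends on $\xi_j$. With $v_i=E_iu_i$, we obtain

$$Z_a=\sum_{i\in I}\delta_iu_i+\sum_{i\in I}\xi_iv_i.\tag{14}$$

The number $\delta_iu_i$ is half the integral of $\partial_{ii}R$ over a segment of length $2a_i$ with an endpoint at $a\circ\xi$. Hence

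$$|\delta_iu_i-a_i\partial_{ii}R(a\circ\xi)|\le La_i^2.$$

By (12) and Hölder's inequality for Schatten norms,

$$\Big|\sum_{i\in I}\delta_iu_i\Big|\le\big|\operatorname{tr}\big(\operatorname{diag}(a)\nabla^2R(a\circ\xi)\big)\big|+L\|a\|^2\le L\|a\|_{q'}\|a\|+L\|a\|^2.\tag{15}$$

For the second sum in (14), we use the standard second-moment computation for a discrete divergence (see [12]). If $i\ne j$, write $v_i=E_jv_i+\xi_j\delta_jv_i$ and $v_j=E_iv_j+\xi_i\delta_iv_j$. The four coefficients depend on neither $\xi_i$ nor $\xi_j$. Therefore,

$$\mathbb E[\xi_i\xi_jv_iv_j]=\mathbb E[\delta_jv_i\,\delta_iv_j]\le\tfrac12\mathbb E(\delta_jv_i)^2+\tfrac12\mathbb E(\delta_iv_j)^2.$$

Since $v_i=E_iu_i$ and $\delta_jv_i=E_i\delta_ju_i$, Jensen's inequality gives

$$\mathbb E\Big(\sum_{i\in I}\xi_iv_i\Big)^2\le\mathbb E\sum_{i=1}^nu_i^2+\sum_{j=1}^n\mathbb E\sum_{i=1}^n(\delta_ju_i)^2.$$

By (12), the first term is at most $L^2\|a\|^4/4$. The vector $(\delta_ju_i)_{i=1}^n$ is half the integral of column $j$ of $\nabla^2R$ over a segment of length $2a_j$ inside the ball $\|y\|\le\|a\|$. So its norm is at most $a_jL\|a\|$, and

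$$\mathbb E\Big(\sum_{i\in I}\xi_iv_i\Big)^2\le\tfrac54L^2\|a\|^4.\tag{16}$$

As $\|a\|\le\|a\|_{q'}$, (13) follows from (14), (15), and (16).

We now join $t$ to the origin by the path $a_i(\tau)=\max\{0,t_i-\tau\}$, $\tau\ge0$, along which the small components vanish first. Except at finitely many values of $\tau$, the derivative of $R(a(\tau)\circ\xi)$ is $-Z_{a(\tau)}$. Thus, by Minkowski's inequality and (13),

$$\operatorname{rms}\big(R(t\circ\xi)\big)\le4L\int_0^\infty\|a(\tau)\|_{q'}\|a(\tau)\|\,d\tau.\tag{17}$$

If $q=2$, the integral equals $\|t\|_3^3/3$, which proves (11). In general, let $A(\tau)=\sum_{t_i>\tau}t_i^2$. Since $q'\le2<r$,

$$\|a(\tau)\|^2\le A(\tau),\qquad\|a(\tau)\|_{q'}^{q'}\le\tau^{q'-2}A(\tau),\qquad A(\tau)\le\tau^{2-r}\|t\|_r^r.$$

Using (6) and $3/r\ge1$, we deduce that

$$\|a(\tau)\|_{q'}\|a(\tau)\|\le\tau^{2-6/r}A(\tau)^{3/r}\le\|t\|_r^{3-r}\,\tau^{r-3}A(\tau).$$

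Finally, $\int_0^\infty\tau^{r-3}A(\tau)\,d\tau=\|t\|_r^r/(r-2)$ and $4/(r-2)=3q-2$. So (17) implies (11). □

Already for $q=2$, the following consequence says that the sum of the cubes of the moduli of the negative eigenvalues is controlled by the optimality gap, independently of $n$.

COROLLARY 3.1. *If Assumption A1 holds with $q<\infty$, then, for all $x\in\mathbb R^n$,*

$$\nu_p(x)^3\le486\,q^2L^2\,\big(f(x)-\inf f\big).\tag{18}$$

*Proof:* Take the spectral factorization $\nabla^2f(x)=MDM^T$, so that $\beta=\nu_p(x)$. Define $t$ by (8) with $\sigma=3qL$, and apply Theorem 3.1 to $\phi(y)=f(x+My)$. The linear term has mean zero at $y=t\circ\xi$. By (10),

$$\inf f\le\mathbb E\,\phi(t\circ\xi)\le f(x)-\tfrac32\sigma\rho^3+\sigma\rho^3=f(x)-\frac{\beta^3}{54\sigma^2}.$$

This is (18). □

## 4. Convergence and complexity

As in [2], the factors must be uniformly well conditioned. The spectral factorization satisfies the next assumption with $K=1$.

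ASSUMPTION A2. *There is $K\ge1$ such that $\|M_\ell\|\le K$ and $\|M_\ell^{-1}\|\le K$ for all $\ell$.*

THEOREM 4.1. *Suppose that Assumptions A1 and A2 hold with $q<\infty$, and put $\bar\sigma=\max\{\sigma_{\min},12qK^3L\}$. Conditionally on the past, each iteration of Algorithm 2.1 uses at most $2+\log_2(\bar\sigma/\sigma_{\min})$ trial points in expectation. Moreover,*

$$\mathbb E\sum_{\ell\text{ odd}}\left[\frac{\sigma_{\min}\|g(x^\ell)\|^{3/2}}{16(K\bar\sigma)^{3/2}}+\frac{\nu_p(x^\ell)^3}{108K^6\bar\sigma^2}\right]\le\Delta.\tag{19}$$

*In particular, $g(x^\ell)\to0$ and $\nu_p(x^\ell)\to0$ almost surely along the odd iterates.*

*Proof:* Condition on the history up to Step 1 of iteration $\ell$, and let $\phi(y)=f(x^\ell+M_\ell^{-T}y)$. Then $\nabla\phi(0)=\underline g$, $\nabla^2\phi(0)=D_\ell$, and $\phi$ satisfies (5) with constant $\hat L=K^3L$. Let $\sigma_*$ be the first term of $\sigma_{\min},2\sigma_{\min},4\sigma_{\min},\dots$ that is at least $6q\hat L$. Then $\sigma_*\le\bar\sigma$.

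Suppose that $\ell$ is even. The optimal value of (7) is nonpositive, so

$$\phi(y)\le\phi(0)-(\sigma-\hat L/6)\rho^3.$$

Hence the iteration ends with $\sigma\le\sigma_*$. Stationarity in (7) gives $\|\underline g+D_\ell y\|=3\sigma\rho^2$. For the accepted step, therefore,

$$\|g(x^{\ell+1})\|\le K\|\nabla\phi(y)\|\le K(3\sigma+\hat L/2)\rho^2\le4K\bar\sigma\rho^2.$$

By (9),

$$f(x^\ell)-f(x^{\ell+1})\ge\frac{\sigma_{\min}\|g(x^{\ell+1})\|^{3/2}}{16(K\bar\sigma)^{3/2}}.\tag{20}$$

Suppose now that $\ell$ is odd and $\beta>0$. By (10) and $\underline g^Ty\le0$,

$$\phi(y)\le\phi(0)-\tfrac32\sigma\rho^3+R(y).$$

A rejection thus implies that $R(t\circ\xi)$ or $R(-t\circ\xi)$ exceeds $\sigma\rho^3$. By Theorem 3.1 and Chebyshev's inequality, this has probability at most $2(3q\hat L/\sigma)^2$, which is at most $1/2$ when $\sigma\ge\sigma_*$. The bound on the number of trial points follows. Also, with probability at least $1/2$, the iteration ends with $\sigma\le\bar\sigma$. By (9) and (10), the decrease is then at least $\beta^3/(54\bar\sigma^2)$.

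Since $\nabla^2f(x^\ell)\succeq-M_\ell\operatorname{diag}(b)M_\ell^T$, monotonicity of eigenvalues gives

$$\nu_p(x^\ell)\le\|M_\ell\operatorname{diag}(b)M_\ell^T\|_{S_p}\le K^2\beta.$$

Consequently,

$$\mathbb E\big[f(x^\ell)-f(x^{\ell+1})\mid\text{history}\big]\ge\frac{\nu_p(x^\ell)^3}{108K^6\bar\sigma^2}.\tag{21}$$

If $\beta=0$, the first trial is accepted and (21) is trivial. All the decreases are nonnegative and their sum is at most $\Delta$. Adding (20) over even $\ell$ and (21) over odd $\ell$, and taking expectations, proves (19). □

COROLLARY 4.1. *Under the assumptions of Theorem 4.1, the expected number of evaluations that Algorithm 2.1 needs to reach (4), for any $\alpha\ge3q/2$, is*

$$O\big(1+L^{1/2}\Delta\,\varepsilon^{-3/2}+L^2\Delta\,\eta^{-3}\big).\tag{22}$$

*The expected number needed to reach (3) is*

$$O\big(1+L^{1/2}\Delta\,\varepsilon^{-3/2}+k^{-2/q}L^2\Delta\,\varepsilon_2^{-3}\big).\tag{23}$$

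*The constants depend only on $q$, $K$, and $\sigma_{\min}/L$.*

*Proof:* Since $\nu_\alpha\le\nu_p$, each odd iterate that violates (4) contributes at least a constant times $\min\{L^{-1/2}\varepsilon^{3/2},L^{-2}\eta^3\}$ to the sum in (19). This bounds the expected number of iterations. Whether an iteration is executed is determined by the past, so the conditional bound on trial points gives (22). If $k$ eigenvalues lie below $-\varepsilon_2$, then $\nu_p>k^{1/p}\varepsilon_2$. Taking $\alpha=p$ and $\eta=k^{1/p}\varepsilon_2$ gives (23). □

The algorithm does not use $k$ or the tolerances, so the same method satisfies (23) for all their values.

## 5. Lower bounds

In this section, an algorithm knows $n$, all the parameters, and $x^0=0$. It chooses query points adaptively and without restriction. At each query it receives the value of $f$ and all its derivatives. An output point counts as a query.

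The *deterministic complexity* of a goal is the least number of queries within which some deterministic algorithm reaches it, for every $n$ and every $f$ satisfying Assumption A1. The *randomized complexity* is defined in the same way, with success probability at least $1/2$ for each $f$.

We use a chain of the kind introduced in [3] and adapted to negative curvature in [1]. Each link here is a block of variables. One part of the block supplies $k$ negative eigenvalues, and the other absorbs about $k^{2/q}$ deterministic queries.

Fix nondecreasing $C^\infty$ functions $\Psi,\Lambda:\mathbb R\to\mathbb R$ such that

$$\Psi(u)=0\ \ (u\le1),\qquad\Psi(u)=1\ \ (u\ge2),\qquad\Lambda(u)=u\ \ (u\le2),\qquad\Lambda(u)=3\ \ (u\ge4).$$

Given $q\in[2,\infty]$ and an integer $k\ge1$, put

$$\mu=k^{1/q},\qquad m=\lceil\mu^2\rceil\le k,\qquad\theta(s)=\frac{\Lambda(4ms^2)}{4m}.$$

For $(v,w)\in\mathbb R^m\times\mathbb R^{k+1}$, define

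$$U(v,w)=\|w\|^2+\sum_{i=1}^m\theta(v_i).$$

Observe that

$$\theta(s)=s^2\text{ near }s=0\qquad\text{and}\qquad\|w\|^2\le U(v,w)\le\|w\|^2+\tfrac34.\tag{24}$$

For $z=(z^1,\dots,z^T)$, with $z^j=(v^j,w^j)$, write $U_j=U(z^j)$ and $U_0=2$. The chain is

$$F(z)=-\sum_{j=1}^T\Psi(U_{j-1})\Lambda(U_j).\tag{25}$$

Clearly, $F(0)=0$ and $-3T\le F\le0$.

PROPOSITION 5.1. *The function $F$ has the following properties.*

*(i) Its gradient and Hessian are bounded, and it satisfies (5) with constant $C\mu$, where $C$ is absolute.*

*(ii) If $U_T<2$, then $\nabla^2F(z)$ has at least $k$ eigenvalues not greater than $-2$.*

*(iii) If $U_l<1$ for all $l\ge j$, then the terms of (25) with index greater than $j$ vanish near $z$.*

*Proof:* All constants in this proof are absolute. For $i=1,2,3$, we have $|\theta^{(i)}|=O(m^{i/2-1})$. The Hessian of $U$ is diagonal and has order at most $3k$. Hence, on the set $\{U\le4\}$, the function $G=U$ satisfies

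$$|G|+\|\nabla G\|+\|\nabla^2G\|=O(1),\qquad\|\nabla^2G\|_{S_q}=O(\mu),\qquad\|\nabla^3G[h]\|_{S_q}=O(\mu\|h\|).\tag{26}$$

Let $\Gamma$ be $\Psi$ or $\Lambda$. Then

$$\nabla^2(\Gamma(U))=\Gamma'(U)\nabla^2U+\Gamma''(U)\nabla U\nabla U^T.$$

The derivative of this matrix along $h$ is $\Gamma'(U)\nabla^3U[h]+\Gamma''(U)(h^T\nabla U)\nabla^2U$ plus three rank-one matrices of norm $O(\|h\|)$. Since $\Gamma$ is constant on $[4,\infty)$, the function $\Gamma(U)$ satisfies (26) everywhere. Similarly, the identity

$$\nabla^2(G_1G_2)=G_1\nabla^2G_2+G_2\nabla^2G_1+\nabla G_1\nabla G_2^T+\nabla G_2\nabla G_1^T$$

and its derivative show that (26) passes to a product of two functions. So it holds for every term of (25).

The terms with even index depend on disjoint groups of variables. Their contribution to $\nabla^3F[h]$ is block diagonal and, because $q\ge2$, has $S_q$-norm $O(\mu\|h\|)$. The same holds for the odd terms. This proves (i).

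For (ii), take the first $j\ge1$ with $U_j<2$. Then $\Psi(U_{j-1})=\Lambda'(U_j)=1$. Let $h$ be a unit vector in the $w^j$ variables that is orthogonal to $w^j$. Such vectors span a space of dimension at least $k$. Moving from $z$ to $z+\tau h$ adds $\tau^2$ to $U_j$ and changes no other $U_l$. Thus

$$h^T\nabla^2F(z)h=-2\big[1+\Psi'(U_j)\Lambda(U_{j+1})\big]\le-2,$$

where the product in brackets is absent if $j=T$. Finally, (iii) holds because $\Psi$ vanishes on $(-\infty,1]$. □

THEOREM 5.1. *There are absolute constants $c,C_0>0$ with the following property. Let $q\in[2,\infty]$, let $k\ge1$ be an integer, let $\varepsilon,\varepsilon_2>0$, and suppose that*

$$L^2\Delta\,\varepsilon_2^{-3}\ge C_0k^{2/q}.\tag{27}$$

*Then the deterministic complexity of (3) is at least $cL^2\Delta\varepsilon_2^{-3}$, and its randomized complexity is at least $ck^{-2/q}L^2\Delta\varepsilon_2^{-3}$.*

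*Proof:* Put $C_1=C+1$, $C_0=3C_1^2$, $c=1/(2C_0)$, and

$$\zeta=\frac{C_1\mu\varepsilon_2}L,\qquad T=\left\lfloor\frac{L^2\Delta}{C_0\mu^2\varepsilon_2^3}\right\rfloor,\qquad\bar\varepsilon=\frac\varepsilon{\varepsilon_2\zeta}.$$

By (27), $T\ge ck^{-2/q}L^2\Delta\varepsilon_2^{-3}$ and $Tm\ge cL^2\Delta\varepsilon_2^{-3}$.

Suppose that $\bar f(0)=0$, that $\bar f\ge-3T$, and that $\bar f$ satisfies (5) with constant $C_1\mu$. Then $f(x)=\varepsilon_2\zeta^2\bar f(x/\zeta)$ satisfies Assumption A1. Goal (3) for $f$ corresponds to goal (3) for $\bar f$ with tolerances $\bar\varepsilon$ and $1$. It suffices to construct such an $\bar f$ that resists $Tm$ deterministic queries, or $T$ randomized queries.

*Deterministic algorithms.* Let $n=T(2m+k+1)$. We take $\bar f(x)=F(z)$, where $z^j$ is the coordinate vector of the projection of $x$ onto a subspace $V_j$, in an orthonormal basis of $V_j$. The subspaces are mutually orthogonal and have dimension $m+k+1$. They and their bases are chosen while the algorithm runs, in $T$ phases of $m$ queries each.

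At the start of phase $j$, choose $V_j$ orthogonal to $V_1,\dots,V_{j-1}$ and to all the queries of earlier phases. The value of $n$ permits this. Let $P_j$ be the orthogonal projector onto $V_j$. When the $i$-th query $\hat x$ of the phase arrives, choose a unit vector $e_i\in V_j$, orthogonal to $e_1,\dots,e_{i-1}$, such that

$$P_j\hat x\in\operatorname{span}\{e_1,\dots,e_i\}.$$

At the end of the phase, complete $e_1,\dots,e_m$ to an orthonormal basis of $V_j$. The first $m$ coordinates form $v^j$ and the others form $w^j$.

Whatever the later choices are, at $\hat x$ we have

$$z^l=0\ \ (l>j),\qquad w^j=0,\qquad v^j_{i+1}=\dots=v^j_m=0.$$

By (24), $U_l<1$ for all $l\ge j$. By Proposition 5.1(iii), only the first $j$ terms of (25) are present near $\hat x$. Moreover, by (24), for $x$ near $\hat x$,

$$U_j=\|P_jx\|^2+\sum_{l=1}^i\big[\theta(e_l^Tx)-(e_l^Tx)^2\big].$$

So the value and all the derivatives of $\bar f$ at $\hat x$ depend only on choices already made. The query can therefore be answered consistently with the final function. All $Tm$ queries have $U_T<1$, and by Proposition 5.1(ii) none of them reaches the goal.

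*Randomized algorithms.* We hide each link among many copies and exclude distant points by a radial term. A radial wall serves the same purpose in [6].

Let $B$ be a large integer, $J=64TB^2$, and $n=TJ(m+k+1)$. Split $x$ into blocks $x_{j,i}\in\mathbb R^{m+k+1}$, with $1\le j\le T$ and $1\le i\le J$. For $\omega\in\{1,\dots,J\}^T$, define

$$\bar f_\omega(x)=\chi(x)F(x_{1,\omega_1},\dots,x_{T,\omega_T})+\tfrac14\|x\|^2,\qquad\chi(x)=1-\Psi(\|x\|^2/B^2).$$

Then $\bar f_\omega(0)=0$ and $\bar f_\omega\ge-3T$. Keep $T$ and $k$ fixed and let $B$ grow, so that $\sqrt n=O(B)$. Uniformly in $x$ and in unit vectors $h$,

$$\|\nabla\chi\|=O(B^{-1}),\qquad\|\nabla^2\chi\|_{S_q}=O(\sqrt n\,B^{-2}),\qquad\|\nabla^3\chi[h]\|_{S_q}=O(\sqrt n\,B^{-3}).$$

All three quantities tend to zero, while the bounds on $F$ and its derivatives do not depend on $B$. By the product rule, $\bar f_\omega$ satisfies (5) with constant $C\mu+1\le C_1\mu$ when $B$ is large.

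For large $B$, we also have $\|\nabla\bar f_\omega(x)\|\ge B/2-O(1)>\bar\varepsilon$ whenever $\|x\|\ge B$. If $\|x\|<B$ and $U(x_{T,\omega_T})<2$, Proposition 5.1(ii) gives $k$ eigenvalues not greater than $-3/2$. Hence a point that reaches the goal must satisfy

$$\|x\|<B\qquad\text{and}\qquad U(x_{T,\omega_T})\ge2.\tag{28}$$

Fix the random seed of the algorithm and draw $\omega$ uniformly. Let $\bar f_\omega^{\,j}$ be defined like $\bar f_\omega$, keeping only the first $j$ terms of (25). Consider the auxiliary run whose $j$-th query $\tilde x^j$ is answered using $\bar f_\omega^{\,j}$, for $j=1,\dots,T$. Then $\tilde x^j$ depends only on $\omega_1,\dots,\omega_{j-1}$.

Call this query *lucky* if $\|\tilde x^j\|\le2B$ and $U(\tilde x^j_{l,\omega_l})\ge1$ for some $l\ge j$. By (24), a block with $U\ge1$ has squared norm at least $1/4$. A vector of norm at most $2B$ has at most $16B^2$ such blocks. Since $\omega_j,\dots,\omega_T$ are independent of $\tilde x^j$, the query is lucky with probability at most $16B^2/J$. Therefore, with probability at least $3/4$, none of the $T$ queries is lucky.

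In that event, $\bar f_\omega=\bar f_\omega^{\,j}$ near $\tilde x^j$ for every $j$, either because $\chi$ vanishes there or by Proposition 5.1(iii). By induction, the true run coincides with the auxiliary one, and none of its first $T$ queries satisfies (28). Averaging over the seed shows that, for some fixed $\omega$, the algorithm fails with probability at least $3/4$. □

If $\varepsilon\ge k^{4/(3q)}\varepsilon_2^2/L$, the first-order terms of (1) and (23) are dominated by the second-order ones. Under (27), the deterministic and randomized complexities of (3) are then

$$\Theta\big(L^2\Delta\,\varepsilon_2^{-3}\big)\qquad\text{and}\qquad\Theta\big(k^{-2/q}L^2\Delta\,\varepsilon_2^{-3}\big),$$

respectively, with constants depending only on $q$. For $q<\infty$, the randomized upper bound comes from (23) with $K=1$ and $\sigma_{\min}=L$, together with Markov's inequality. For $q=\infty$, it is (1), so the standard Lipschitz hypothesis alone allows no gain.

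A restriction such as (27) is necessary when $q<\infty$. If $L^2\Delta\varepsilon_2^{-3}\le k^{2/q}/(486q^2)$, then (18) shows that the eigenvalue condition in (3) already holds at $x^0$.

We finish with the complexity of (4).

THEOREM 5.2. *Let $2\le q<\infty$, $p=3q/2$, and $1\le\alpha\le\infty$. Suppose that $N=L^2\Delta\eta^{-3}\ge C_0$ and $\varepsilon\ge\eta^2/L$.*

*(i) The randomized complexity of (4) is infinite if $\alpha<p$, and is $\Theta(N)$ if $\alpha\ge p$.*

*(ii) The deterministic complexity of (4) is infinite if $\alpha\le p$, is $\Theta(N^{\alpha/(\alpha-p)})$ if $p<\alpha<\infty$, and is $\Theta(N)$ if $\alpha=\infty$.*

*The constants depend only on $q$ and $\alpha$.*

*Proof:* For any $k$, goal (4) implies goal (3) with $\varepsilon_2=\eta k^{-1/\alpha}$. For this tolerance, (27) reads

$$N\ge C_0k^{3/p-3/\alpha}.\tag{29}$$

Under (29), Theorem 5.1 gives the deterministic lower bound $cNk^{3/\alpha}$ and the randomized lower bound $cNk^{3/\alpha-3/p}$.

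The choice $k=1$ gives $\Omega(N)$ in all cases. If $\alpha\le p$, every $k$ satisfies (29), and letting $k\to\infty$ proves both claims of infinite complexity. If $p<\alpha<\infty$, the largest integer $k$ that satisfies (29) has $k^{3/\alpha}=\Theta(N^{p/(\alpha-p)})$. This gives the remaining lower bound.

For the upper bounds, note that $L^{1/2}\Delta\varepsilon^{-3/2}\le N$. The one in (i) follows from (22), with $K=1$ and $\sigma_{\min}=L$, and Markov's inequality. For $\alpha=\infty$, the one in (ii) is (1).

Let $p<\alpha<\infty$, and run the method of [10] with

$$\varepsilon_2=\eta\,(486q^2N)^{-p/(3(\alpha-p))}.$$

By (1), it uses $O(N^{\alpha/(\alpha-p)})$ evaluations to find $x$ with $f(x)\le f(x^0)$, $\|g(x)\|\le\varepsilon$, and $\nu_\infty(x)\le\varepsilon_2$. By Corollary 3.1, $\nu_p(x)\le\eta\,(486q^2N)^{1/3}$. Therefore,

$$\nu_\alpha(x)^\alpha\le\nu_p(x)^p\,\nu_\infty(x)^{\alpha-p}\le\eta^\alpha,$$

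and $x$ satisfies (4). □

## 6. Conclusions

The 3-norm appears in [2] because it makes the subproblem separable. For Hessians that are Lipschitz in the Frobenius norm, it also bounds the Taylor remainder of a step with random signs, independently of the dimension. The decreases along the directions of negative curvature then add up, and this produces the optimal gain of a factor $k$ in the second-order cost of reaching (3). In the worst case over all dimensions, no deterministic rule for choosing the signs, and indeed no deterministic algorithm, obtains this gain.

There is no improvement for $k=1$ or for the first-order term. The upper bounds depend on the conditioning of the Mixed Factorization, which may be poor for Bunch-Parlett-Kaufman factors, and the method has not been tested numerically. Two questions remain open here: the complexity when $1\le q<2$, and the smallest dimension in which the separation of Theorem 5.1 occurs.

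## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, *Second-order information in non-convex stochastic optimization: Power and limitations*, Conference on Learning Theory, 2020, arXiv:2006.13476.

[2] E. G. Birgin and J. M. Martínez, *Cubic regularization method based on mixed factorizations for unconstrained minimization*, preprint, 2018.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points II: First-order methods*, 2017, arXiv:1711.00841.

[5] C. Cartis, N. I. M. Gould, and P. L. Toint, *Complexity bounds for second-order optimality in unconstrained optimization*, Journal of Complexity, 28 (2012), pp. 93–108.

[6] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matching complexity for second-order stationary point with sample reuse*, 2026, arXiv:2610.16832.

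[7] Y. Chen, K. Gatmiry, and M. Jiang, *When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm?*, arXiv:2304.04724.

[8] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal, *A practical randomized trust-region method to escape saddle points in high dimension*, 2026, arXiv:2603.15494.

[9] J. M. Martínez and M. Raydan, *Cubic-regularization counterpart of a variable-norm trust-region method for unconstrained minimization*, Journal of Global Optimization, 68 (2017), pp. 367–385.

[10] Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Mathematical Programming, 108 (2006), pp. 177–205.

[11] S. Paternain, A. Mokhtari, and A. Ribeiro, *A Newton-based method for nonconvex optimization with fast evasion of saddle points*, SIAM Journal on Optimization, 29 (2019), pp. 343–368.

[12] N. Privault, *Stochastic analysis of Bernoulli processes*, Probability Surveys, 5 (2008), pp. 435–483.
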